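# Regularization properties of the surrogate functional iteration for a quadratic Hammerstein equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the equation $\int_0^t x^2=y(t)$, which determines only $|x|$, and Tikhonov regularization with the wavelet penalty $\|\cdot\|^p_{B^s_{p,p}}$, where $1\le p\le2$ and $s>1/p-1/2$. The method of surrogate functionals is only known to compute critical points, whereas the regularization theory concerns global minimizers. We show that the iteration is nevertheless a regularization method for this equation. Suppose that the solution and the starting function have bounded variation and are bounded away from zero, that the latter has finite penalty, and that the surrogate constant exceeds a fixed bound. Then, under the usual a priori rule, the moduli of all accumulation points converge in $L_2$ to the modulus of the solution as the noise level tends to zero. The starting function need not be close to a solution. The proof uses a sharp stability estimate. For global minimizers and arbitrary solutions in $B^s_{p,p}$, this estimate also gives the optimal worst-case rate and the exact condition on the regularization parameter for $L_2$-convergence of the modulus.

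**Key words.** inverse problems, sparsity, surrogate functionals, Hammerstein equation, conditional stability

**AMS subject classifications.** 65J15, 65J20, 65J22

## 1. Introduction

We want to solve the ill-posed equation

$$T(x)=y,\qquad T(x)(t)=\int_0^t x(t')^2\,dt',\qquad 0\le t\le1, \tag{1.1}$$

from data $y^\delta$ with $\|y^\delta-y\|\le\delta$. Here $\|\cdot\|$ is the norm of $L_2[0,1]$. If $x^\dagger$ is one solution, then the solution set is $\{x:|x|=|x^\dagger|\}$, and the distance of $x$ from this set is $\||x|-|x^\dagger|\|$. This will be our measure of error. We use the Tikhonov functional

$$J_\alpha(x)=\|y^\delta-T(x)\|^2+2\alpha\Psi(x)^p, \tag{1.2}$$

where $\Psi$ is the wavelet norm of $B^s_{p,p}$, and the iteration

$$x_{k+1}=\arg\min_x\big\{J_\alpha(x)+C\|x-x_k\|^2-\|T(x)-T(x_k)\|^2\big\}. \tag{1.3}$$

Surrogate functionals of this kind were introduced for linear problems by Daubechies, Defrise and De Mol [5] and carried over to nonlinear ones by Ramlau and Teschke [16]. Ramlau [15] treated the penalty $\Psi^p$ and used (1.1) as his test problem. He proved that global minimizers of (1.2) regularize if $\alpha\to0$ and $\delta^2/\alpha\to0$, and that the accumulation points of (1.3) are critical points. The two statements concern different objects, and for (1.1) the difference matters: $x=0$ is a fixed point of (1.3) for all data. We therefore ask whether the reconstructions that are actually computed converge as $\delta\to0$.

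The available theories do not answer this question. The global minimization method of Wang, Anzengruber, Ramlau and Han [19] uses continuation in $\alpha$ and a small source element, and its hypotheses rule out $T'(0)=0$; see [19, Remark 3.4]. The tangential cone condition [9] fails in every $L_2$-neighborhood of a nonzero solution, because a change of sign on a small set leaves the data unchanged. The analysis of critical points in [14] concerns linear operators. Even for global minimizers, the usual rate results need either a source condition together with a restriction on the nonlinearity [8], or a two-sided estimate of $\|T(x)-T(z)\|$ by a weak norm of $x-z$ [10, 11]. For (1.1), such an estimate fails on any set containing two solutions.

We give a positive answer for a class of solutions and starting functions which contains all functions of bounded variation that are bounded away from zero. The starting function must have finite penalty and $C$ must exceed a bound independent of $\alpha$. There is no smallness assumption, and the solution may have jumps. After an explicit number of steps, all iterates obey an error bound that tends to zero with $\alpha$ and $\delta$ (Theorem 4.5). For $s\ne1/2$, the value of $J_\alpha$ reached by the iteration is, up to a constant, the worst value that the global minimum takes on this class (Proposition 4.6).

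The main tool is the estimate

$$\big\||x|-|z|\big\|^{2\mu+1}\le c\,\|T(x)-T(z)\|^{\mu}\big(\Psi(x)+\Psi(z)\big),\qquad \mu=\min\{s,\ 2s+1-2/p\}. \tag{1.4}$$

It holds for all $x,z\in B^s_{p,p}$, whatever their zeros. It shows that a function is a good reconstruction as soon as its Tikhonov value is $o(\alpha^{2/(2+p\mu)})$, which can be far above the minimum. For global minimizers it gives the optimal rate $\delta^{\mu/(2\mu+1)}$. It also shows that, as $\alpha\to0$, the condition $\delta^{2+p\mu}/\alpha\to0$ is necessary and sufficient for convergence for all solutions in $B^s_{p,p}$ (Theorem 3.5).

Several ingredients come from earlier work. The proof of (1.4) uses the maximal functions of [7] and is modeled on pointwise interpolation inequalities such as those in [13]. The step from stability to rates follows [3]. Ray and Schmidt-Hieber [17] obtained related rates near the singularity of a square root, in a statistical model where the nonlinearity acts after the linear operator.

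It is known that a gradient flow in $x$ for a convex function of $x^2$ is an entropic mirror flow [1]; see [2] for the entropic Landweber method, and [12, 18] for time-dependent mirror flows. In Lemma 4.4 we also use the standard argument for online gradient descent [20]. The difficulty in our setting is that wavelet shrinkage neither preserves signs nor is convex in $x^2$. We control its accumulated effect one wavelet coefficient at a time.

Section 2 fixes the notation. Section 3 contains the stability estimate and the results for minimizers, and Section 4 treats the iteration. In Section 5 we return to the example of [15].

## 2. Wavelets, Besov spaces, and the class of solutions

Throughout,

$$1\le p\le2,\qquad \sigma=s+\tfrac12-\tfrac1p>0,\qquad \mu=\min\{s,2\sigma\}.$$

We regard $T$ as an operator on $L_2[0,1]$. In [15] the space $H^u$ with $u=10^{-6}$ was used to obtain compactness; here compactness follows from $\sigma>0$.

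Let $\{\psi_\lambda\}$ be an orthonormal wavelet basis of $L_2[0,1]$ with levels $|\lambda|=j\ge0$. Level $j$ has $O(2^j)$ elements. They are supported in intervals $I_\lambda$ of length comparable to $2^{-j}$ with bounded overlap, and they have mean zero if $j\ge1$. With $x_\lambda=\langle x,\psi_\lambda\rangle$, we put

$$\Psi(x)^p=\sum_\lambda2^{|\lambda|\sigma p}|x_\lambda|^p,\qquad \|x\|_{(j)}^2=\sum_{|\lambda|=j}|x_\lambda|^2 .$$

We assume that $\Psi$ is equivalent to the norm of $B^s_{p,p}[0,1]$. Sufficiently smooth bases from [4] have all these properties. The sublevel sets of $\Psi$ are compact in $L_2$, so $J_\alpha$ has minimizers. The letter $c$ denotes positive constants, which may depend on $s$, $p$ and the basis.

For the iteration we need the norm and the classes

$$[f]=\|f\|_\infty+\sup_{0<a<1}a^{-1/2}\|f(\cdot+a)-f\|_{L_2[0,1-a]},\qquad 
\mathcal V_N=\{f:\ [f]\le N,\ |f|\ge1/N\}.$$

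A function of bounded variation whose modulus is bounded away from zero lies in some $\mathcal V_N$. So does every nowhere vanishing element of $B^s_{p,p}$ if $s>1/p$. Bounds on $[\cdot]$ are preserved by products and by composition with Lipschitz functions. Moreover,

$$\|f\|_{(j)}\le c\,2^{-j/2}[f]. \tag{2.1}$$

For $j\geq1$ this follows by summing $|f_\lambda|^2\le|I_\lambda|^{-1}\iint_{I_\lambda^2}|f(t)-f(t')|^2\,dt\,dt'$.

If $[f]\le N$ and $0<a\le1$, there is $f_a\in H^1$ with $f_a(1)=0$ and

$$\|f_a\|_\infty\le c_N,\qquad\|f_a-f\|\le c_Na^{1/2},\qquad\|f_a'\|\le c_Na^{-1/2}. \tag{2.2}$$

To construct it, reflect $f$ at $1$, average over $[t,t+a]$, and multiply by $\min\{1,(1-t)/a\}$. Conversely, the bounds (2.2) imply a bound on $[f_a]$ that is independent of $a$. For shifts below $a$ one uses the third inequality, and for larger shifts the second.

## 3. A regularization result for minimizers

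We begin with two lemmas. Fix an integer $m>s$. For a dyadic interval $I$, let $P_I$ be the orthogonal projection in $L_2(I)$ onto the polynomials of degree less than $m$, and let $E_I(x)=\|x-P_Ix\|_{L_2(I)}$.

**Lemma 3.1.** *We have $\sum_I|I|^{-\sigma p}E_I(x)^p\le c\,\Psi(x)^p$.*

*Proof.* Let $d_I$ be the $L_2(I)$-norm of the difference between $P_Ix$ and the function given by the projections on the two halves of $I$. This difference vanishes for polynomials $P$ of degree less than $m$. By scaling,

$$d_I\le c|I|^{1/2-1/p}\inf_P\|x-P\|_{L_p(I)}.$$

Whitney's theorem, in its summed form [6], states that

$$\sum_{|I|=2^{-j}}\inf_P\|x-P\|^p_{L_p(I)}\le c\,\omega_m(x,2^{-j})_p^p,$$

where $\omega_m$ is the modulus of smoothness. Hence $\sum_I|I|^{-\sigma p}d_I^p\le c\Psi(x)^p$. Orthogonality gives $E_I(x)^2=\sum_{K\subset I}d_K^2$, and so $E_I(x)^p\le\sum_{K\subset I}d_K^p$. Since $\sigma>0$, we have $\sum_{I\supset K}|I|^{-\sigma p}\le c|K|^{-\sigma p}$, and the claim follows. □

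**Lemma 3.2.** *Let $p\le q\le2$, $\nu=\sigma+1/q-1/2$, and $x,z\in B^s_{p,p}$. There are functions $F,G\ge0$ with*

$$\|F\|\le c\|T(x)-T(z)\|,\qquad\|G\|_{L_q}\le c\big(\Psi(x)+\Psi(z)\big),$$

*such that*

$$|x^2-z^2|^{\nu}\,\big||x|-|z|\big|\le c\,F^{\nu}G\qquad\text{a.e.} \tag{3.1}$$

*Proof.* Put $u=x+z$, $v=x-z$ and $f=T(x)-T(z)$. Then $f'=uv$ and

$$e:=\big||x|-|z|\big|=\min\{|u|,|v|\}.$$

Let $F$ be the Hardy–Littlewood maximal function of $f$, and let

$$G(t)=\|x\|+\|z\|+\sup_{I\ni t}|I|^{-\nu-1/2}\big(E_I(x)+E_I(z)\big).$$

The bound for $F$ is the maximal theorem. The bound for $G$ follows by replacing the supremum with an $\ell_q$-sum and applying Lemma 3.1, since $q\ge p$.

Let $t$ be a non-dyadic Lebesgue point of $u$ and $v$ with $G(t)<\infty$ and $e(t)>0$. If $K'$ is a half of $K\ni t$, then $|P_{K'}u-P_Ku|\le c|K|^{-1/2}E_K(u)$ on $K'$. Summing over the dyadic intervals that contain $t$ gives

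$$|u(t)-P_Iu(t)|+|v(t)-P_Iv(t)|\le c_1|I|^\nu G(t)\qquad(I\ni t). \tag{3.2}$$

Taking $I=[0,1]$, we see in particular that $e(t)\le cG(t)$.

Fix a small $\varepsilon\in(0,1)$ and let $I\ni t$ be the largest dyadic interval with $|I|^\nu G(t)\le\varepsilon e(t)$. By maximality, or by the last remark if $I=[0,1]$,

$$e(t)\le c_\varepsilon|I|^\nu G(t). \tag{3.3}$$

Let $U=P_Iu$ and $V=P_Iv$, with maximum norms $a$ and $b$ on $I$. If $c_1\varepsilon\le1/2$, then (3.2) gives $a\ge|u(t)|/2$ and $b\ge|v(t)|/2$. In particular, $e(t)\le2\min\{a,b\}$. The root mean squares of $u-U$ and $v-V$ on $I$ are at most $\varepsilon e(t)$. Therefore

$$\frac1{|I|}\int_I|uv-UV|\le\varepsilon e(t)(a+b)+\varepsilon^2e(t)^2\le8\varepsilon ab .$$

Let $\omega_I$ be the function $t(1-t)$ rescaled to $I$. A product of nonzero polynomials is nonzero, so compactness and scaling give

$$\frac1{|I|}\int_I\omega_I(UV)^2\ge c_2a^2b^2,$$

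with $c_2>0$ depending only on $m$. The polynomial $\varphi=\omega_IUV/(ab)$ vanishes at the ends of $I$ and satisfies $|\varphi|\le1$ and $|\varphi'|\le c/|I|$. For $\varepsilon\le c_2/16$ we obtain

$$\frac{c_2}{2}ab\le\frac1{|I|}\int_Iuv\varphi=-\frac1{|I|}\int_If\varphi'\le\frac{cF(t)}{|I|}.$$

Thus $|u(t)v(t)|\le cF(t)/|I|$. Raising this to the power $\nu$ and multiplying by (3.3) proves (3.1). □

**Theorem 3.3.** *The estimate (1.4) holds for all $x,z\in B^s_{p,p}$.*

*Proof.* Choose $1/q=\min\{1/p,\sigma+1/2\}$, so that $\nu=\mu$. Since $e^2\le|x^2-z^2|$, Lemma 3.2 gives $e^{2\mu+1}\le cF^\mu G$. By Hölder's inequality,

$$\|e\|_{L_\varrho}^{2\mu+1}\le c\|F\|^\mu\|G\|_{L_q},\qquad\frac{2\mu+1}{\varrho}=\frac\mu2+\frac1q .$$

The condition $\varrho\ge2$ is equivalent to $1/q\le\sigma+1/2$, which holds. □

From now on we write

$$\kappa=\frac{2}{2+p\mu},\qquad\theta=\frac{2+p\mu}{2p(2\mu+1)}.$$

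**Corollary 3.4.** *If $J_\alpha(x)\le E$ and $J_\alpha(z)\le E$, then $\||x|-|z|\|\le c\,(E\alpha^{-\kappa})^{\theta}$.*

*Proof.* Insert $\|T(x)-T(z)\|\le2E^{1/2}$ and $\Psi(x),\Psi(z)\le(E/\alpha)^{1/p}$ into (1.4). □

**Theorem 3.5.** *Let $x^\delta_\alpha$ denote any minimizer of $J_\alpha$.*

*(a) If $x^\dagger\in B^s_{p,p}$, $\alpha\to0$ and $\delta^{2+p\mu}/\alpha\to0$, then $|x_\alpha^\delta|\to|x^\dagger|$ in $L_2$.*

*(b) If $\alpha/\delta^{2+p\mu}$ is bounded along a sequence $\delta\to0$, then there are data for $x^\dagger\equiv1$ for which $\||x^\delta_\alpha|-1\|$ stays bounded away from zero along this sequence.*

*(c) If $\alpha=\delta^2$ and $\Psi(x^\dagger)\le R$, then*

$$\big\||x_\alpha^\delta|-|x^\dagger|\big\|\le c_R\,\delta^{\mu/(2\mu+1)}.$$

*No reconstruction method has a better order uniformly on the ball $\Psi(x^\dagger)\le R$.*

*Proof.* Part (a) and the upper bound in (c) follow from Corollary 3.4 with $z=x^\dagger$ and $E=\delta^2+2\alpha\Psi(x^\dagger)^p$.

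For the remaining claims fix $0\le\varphi\in C_c^\infty(0,1)$ with $\|\varphi\|=1$. For $0<h<1$ and $0<\varepsilon\le1/2$, put

$$\varphi_h(t)=h^{-1/2}\varphi\big((1-t)/h\big),\qquad o_{\varepsilon,h}(t)=\sqrt{1+\varepsilon\sin(t/h)} .$$

Scaling in the modulus of smoothness gives $\Psi(\varphi_h)\le ch^{-\sigma}$ and $\Psi(o_{\varepsilon,h})\le c(1+\varepsilon h^{-s})$.

The pair $h^s$, $h^so_{1/2,h}$ is bounded in $B^s_{p,p}$. Its data differ by $O(h^{2s+1})$, while the moduli differ by at least $ch^s$. For the pair $0$, $h^\sigma\varphi_h$ these two quantities are $O(h^{2\sigma+1/2})$ and $h^\sigma$. After multiplication by a constant, both pairs lie in the given ball. No method can distinguish two solutions whose data differ by at most $\delta$. This excludes exponents larger than $s/(2s+1)$ or $2\sigma/(4\sigma+1)$, and proves (c).

For (b), fix a small $\varepsilon$ and let $y^\delta=T(z)$, where

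$$\begin{aligned}
z&=o_{\varepsilon,h},& h&=\delta/(2\varepsilon),&\gamma&=1+\mu&&\text{if }s<2\sigma,\\
z&=1+\varepsilon\varphi_h,& h&=\delta^2/(4\varepsilon^4),&\gamma&=1+2\mu&&\text{if }s\ge2\sigma .
\end{aligned}$$

For small $\delta$ we have in both cases

$$\|y^\delta-y\|\le\delta,\qquad\|z-1\|\ge c\varepsilon,\qquad\Psi(z)\le c\varepsilon^\gamma\delta^{-\mu}.$$

Corollary 3.4 with $E=J_\alpha(z)=2\alpha\Psi(z)^p$ yields

$$\big\||x^\delta_\alpha|-z\big\|^{2\mu+1}\le c\,\alpha^{\mu/2}\Psi(z)^{1+p\mu/2}\le c'\varepsilon^{\gamma(1+p\mu/2)},$$

with $c'$ independent of $\varepsilon$. The last exponent exceeds $2\mu+1$. This is clear in the second case. In the first it is equivalent to $p(1+s)>2$, that is, to $s<2\sigma$. For small fixed $\varepsilon$, the function $|x_\alpha^\delta|$ is therefore at distance at least $c\varepsilon/2$ from $1$. □

If $p<2$, then $\mu>\sigma$. The rate on a ball of $B^s_{p,p}$ is then strictly better than on a ball of the Sobolev space $H^\sigma$ into which it embeds.

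## 4. Regularization by the surrogate iteration

In this section we assume

$$x^\dagger,x_0\in\mathcal V_N,\qquad\Psi(x_0)\le N,\qquad\delta^2\le\eta(\alpha), \tag{4.1}$$

where $\alpha$ is small and

$$\eta(\alpha)=\begin{cases}\alpha,&s<1/2,\\ \alpha\log(1/\alpha),&s=1/2,\\ \alpha^{3/(3+p(s-1/2))},&s>1/2.\end{cases}$$

Constants may now depend on $N$, but not on $\alpha$, $\delta$, $k$ or $C$. We do not assume $\Psi(x^\dagger)<\infty$.

Let $A$ be a bound for $\|y^\delta\|+J_\alpha(x_0)^{1/2}$; it can be chosen in terms of $N$ alone. We require

$$C\ge8(A+1). \tag{4.2}$$

Put

$$\tau=2/C,\qquad r_k=y^\delta-T(x_k),\qquad w_k(t)=\int_t^1r_k .$$

**Proposition 4.1.** *The iteration (1.3) is well defined, $\tau\|w_k\|_\infty\le1/4$, and*

$$\|r_{k+1}-r_k\|^2\le\tfrac C2\|x_{k+1}-x_k\|^2\le J_\alpha(x_k)-J_\alpha(x_{k+1}). \tag{4.3}$$

*Moreover,*

$$(1-\tau w_k)x_{k+1}+g_{k+1}=x_k,\qquad g_{k+1}\in\tfrac{\alpha\tau}2\,\partial\Psi^p(x_{k+1}). \tag{4.4}$$

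*Proof.* Suppose that $J_\alpha(x_k)\le J_\alpha(x_0)$. Then $\|w_k\|_\infty\le\|r_k\|\le A$ and $\|T(x_k)\|\le A$. Up to a constant, the functional in (1.3) equals

$$-2\int w_kx^2+C\|x-x_k\|^2+2\alpha\Psi(x)^p .$$

It is strongly convex, and (4.4) is its optimality condition. On the segment from $x_k$ to $x_{k+1}$, the functional in (1.3) is at most $J_\alpha(x_k)$. By the Cauchy–Schwarz inequality,

$$\|T(x)-T(x_k)\|^2\le2\big(\|T(x)\|+\|T(x_k)\|\big)\|x-x_k\|^2 .$$

Let $x$ be a point of the segment with $\|T(x)\|\le A+1$. The right side is then at most $\frac C2\|x-x_k\|^2$, so that $J_\alpha(x)+\frac C2\|x-x_k\|^2\le J_\alpha(x_k)$. This in turn forces $\|T(x)\|\le A$. By continuity, these inequalities hold on the whole segment, and induction completes the proof. □

Since the sublevel sets of $J_\alpha$ are compact, the iterates have accumulation points, and (4.3) and (4.4) show that these are critical points. We will use only the following properties of $g_k$, where $0^0=1$:

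$$g_{k,\lambda}x_{k,\lambda}\ge0,\qquad\langle g_k,x_k\rangle=\tfrac p2\alpha\tau\Psi(x_k)^p,\qquad|g_{k,\lambda}|\le\alpha\tau2^{|\lambda|\sigma p}|x_{k,\lambda}|^{p-1}. \tag{4.5}$$

We now separate the effect of the data from that of the penalty. Define

$$\chi_0=0,\qquad\chi_{k+1}=\chi_k-\log(1-\tau w_k),\qquad z_k=e^{-\chi_k}x_k .$$

Then $\chi_k\in H^1$ and $\chi_k(1)=0$, and (4.4) gives

$$z_k=x_0-\sum_{i<k}e^{-\chi_i}g_{i+1},\qquad\chi_{k+1}'=\chi_k'-\frac{\tau r_k}{1-\tau w_k}. \tag{4.6}$$

No logarithm of $x_k$ is taken, so the iterates may change sign. The function $W_k=2\tau\sum_{i<k}|r_i|$ dominates $|\chi_i'|$ for all $i\le k$.

Let $\rho=(x^\dagger)^2$ and $\chi^\dagger=\log|x^\dagger/x_0|$, so that $[\chi^\dagger]\le c$. We introduce the convex functional

$$V(\chi)=\int\rho\,\big(e^{2(\chi-\chi^\dagger)}-1-2(\chi-\chi^\dagger)\big)\ge0,$$

whose gradient is $2(x_0^2e^{2\chi}-\rho)$, and the numbers

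$$L_k=\int\big(x_k^2-\rho-2\rho(\chi_k-\chi^\dagger)\big)=V(\chi_k)+\int e^{2\chi_k}(z_k^2-x_0^2). \tag{4.7}$$

**Lemma 4.2.** *For all $k$,*

$$L_{k+1}+\tfrac\tau2J_\alpha(x_{k+1})\le L_k+\tau\delta^2 .$$

*Proof.* Let $\Delta=x_{k+1}-x_k=\tau w_kx_{k+1}-g_{k+1}$. We use the identity $\|x_{k+1}\|^2-\|x_k\|^2=2\langle x_{k+1},\Delta\rangle-\|\Delta\|^2$, the inequality $\log(1-\tau w_k)\le-\tau w_k$, and (4.5). They give

$$L_{k+1}-L_k\le2\tau\langle r_k,T(x_{k+1})-y\rangle-p\alpha\tau\Psi(x_{k+1})^p-\|\Delta\|^2 .$$

Since $T(x_{k+1})-y=(y^\delta-y)-r_{k+1}$,

$$2\langle r_k,T(x_{k+1})-y\rangle\le\delta^2-\|r_{k+1}\|^2+\|r_{k+1}-r_k\|^2 .$$

Finally, $\tau\|r_{k+1}-r_k\|^2\le\|\Delta\|^2$ by (4.3). □

Let $n$ be the largest integer with

$$\alpha\sum_{j=0}^n2^{jp(s-1/2)}\le2^{-3n}, \tag{4.8}$$

and put $h=2^{-n}$. Then $h^3$ is comparable to $\eta(\alpha)$. We measure time by $\vartheta_k=1+k\tau$. We say that $P_k(\Lambda)$ holds if

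$$\|\chi_i\|_\infty\le\Lambda,\qquad\|\chi_i-\chi^\dagger\|\le\Lambda\vartheta_i^{-1/4},\qquad\|W_i\|\le\Lambda\vartheta_i^{1/4}\qquad\text{for all }i\le k .$$

By the remark after (2.2), this property bounds $[\chi_i]$ in terms of $\Lambda$. The next lemma shows that it also keeps the accumulated shrinkage small.

**Lemma 4.3.** *For every $\Lambda$ there are $c_\Lambda,\varepsilon_\Lambda>0$ with the following property. If $P_k(\Lambda)$ holds and $\vartheta_k\le\varepsilon_\Lambda h^{-2}$, then for all $l\le k$ and all $\phi$,*

$$\|z_l-x_0\|^2\le c_\Lambda h,\qquad\Big|\int\phi\,(z_l^2-x_0^2)\Big|\le c_\Lambda h\,[\phi]. \tag{4.9}$$

*Proof.* In this proof constants depend on $\Lambda$. Let $\vartheta_k\le\varepsilon h^{-2}$ with $\varepsilon\le1$, and put

$$Z=1+h^{-1/2}\max_{i\le k}\|z_i-x_0\| .$$

We treat coarse and fine levels separately, using $x_i=e^{\chi_i}x_0+e^{\chi_i}(z_i-x_0)$.

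Let $j\le n$ and $1\le i\le k$. By (2.1), $\|x_i\|_{(j)}\le c2^{-j/2}Z$. Now (4.5) and Hölder's inequality give

$$\|g_i\|_{(j)}\le c\alpha\tau\,2^{jsp}\|x_i\|_{(j)}^{p-1}\le c\alpha\tau\,2^{j/2}\,2^{jp(s-1/2)}Z .$$

With (4.8) it follows that

$$\sum_{i=1}^k\sum_{j\le n}2^{-j/2}\|g_i\|_{(j)}\le c\vartheta_kh^3Z\le c\varepsilon hZ. \tag{4.10}$$

Next let $|\lambda|>n$. Choose $t_\lambda\in I_\lambda$ and put $M_\lambda=\int_{I_\lambda}W_k$. This number bounds the oscillation of every $\chi_i$, $i\le k$, on $I_\lambda$. We have

$$M_\lambda\le c2^{-|\lambda|/2}\|W_k\|,\qquad\sum_{|\lambda|>n}M_\lambda^2\le ch\|W_k\|^2\le c\varepsilon^{1/2}. \tag{4.11}$$

Testing (4.4) with $\psi_\lambda$ yields

$$(1-\tau w_i(t_\lambda))x_{i+1,\lambda}+g_{i+1,\lambda}=x_{i,\lambda}+\tau\big\langle(w_i-w_i(t_\lambda))x_{i+1},\psi_\lambda\big\rangle .$$

By (4.5), the two terms on the left do not have opposite signs. Also $\|x_{i+1}\|_{L_2(I_\lambda)}\le ch^{1/2}Z$ for $i<k$. Taking absolute values and multiplying by $e^{-\chi_i(t_\lambda)}$, we get

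$$e^{-\chi_{i+1}(t_\lambda)}|x_{i+1,\lambda}|+e^{-\chi_i(t_\lambda)}|g_{i+1,\lambda}|\le e^{-\chi_i(t_\lambda)}|x_{i,\lambda}|+ch^{1/2}Z\,\tau\int_{I_\lambda}|r_i| .$$

The sum over $i<k$ telescopes, and so

$$b_\lambda:=\sum_{i=1}^k|g_{i,\lambda}|\le c|x_{0,\lambda}|+ch^{1/2}ZM_\lambda .$$

By (2.1) and (4.11), the sequence $b=(b_\lambda)_{|\lambda|>n}$ satisfies

$$\|b\|_{\ell_2}\le ch^{1/2}(1+\varepsilon^{1/4}Z). \tag{4.12}$$

We insert these bounds into (4.6). By (4.10), the levels $j\le n$ of the $g_i$ contribute at most $c\varepsilon h^{1/2}Z$ to $\|z_l-x_0\|$. The other levels contribute the function

$$\sum_{|\lambda|>n}\psi_\lambda\sum_{i<l}g_{i+1,\lambda}\,e^{-\chi_i}.$$

If we replace $e^{-\chi_i}$ by $e^{-\chi_i(t_\lambda)}$, orthonormality bounds its norm by $c\|b\|_{\ell_2}$. The replacement changes the factor of $\psi_\lambda$ by at most $cb_\lambda M_\lambda$ on $I_\lambda$. By bounded overlap, the resulting error on level $j$ has norm at most $c2^{-j/2}\|W_k\|\|b\|_{\ell_2}$. The sum of these errors over $j>n$ is again at most $c\|b\|_{\ell_2}$. Altogether,

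$$Z\le c+c\varepsilon^{1/4}Z .$$

For small $\varepsilon$ this gives $Z\le c$, which is the first inequality in (4.9).

For the second, let $[\phi]\le1$ and $f=\phi x_0$. Then

$$\int\phi(z_l^2-x_0^2)=\int\phi(z_l-x_0)^2-2\sum_{i<l}\langle fe^{-\chi_i},g_{i+1}\rangle .$$

The first term is $O(h)$. Since $[fe^{-\chi_i}]\le c$, the levels $j\le n$ contribute $O(h)$ to the sum, by (2.1) and (4.10). For $|\lambda|>n$ we have, uniformly in $i$,

$$|\langle fe^{-\chi_i},\psi_\lambda\rangle|\le c|f_\lambda|+ch^{1/2}M_\lambda .$$

The right side has $\ell_2$-norm $O(h^{1/2})$ over these $\lambda$. By (4.12), the fine levels contribute $O(h)$ as well. □

**Lemma 4.4.** *There are constants $\Lambda,\varepsilon,c>0$ such that, whenever $\vartheta_k\le\varepsilon h^{-2}$, the property $P_k(\Lambda)$ and the estimates (4.9) hold, and*

$$J_\alpha(x_k)\le c\,\vartheta_k^{-3/2}. \tag{4.13}$$

*Proof.* Suppose that $P_k(\Lambda)$ holds for some $\Lambda$, and that $\vartheta_k\le\varepsilon h^{-2}$ with $\varepsilon\le1$ sufficiently small in terms of $\Lambda$. We show (4.13) and $P_{k+1}(\Lambda_0)$, with constants $c$ and $\Lambda_0$ that do not depend on $\Lambda$. Since $P_0(\Lambda_0)$ holds for large $\Lambda_0$, the lemma then follows by induction with $\Lambda=\Lambda_0$.

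Put $a=\vartheta_k^{-1/2}$. Then $h\le\varepsilon^{1/2}a$, and $\delta^2\le ch^3\le ca^3$. Let $\chi_*$ be the approximation (2.2) of $\chi^\dagger$ at scale $a$, so that $V(\chi_*)\le ca$. Let $\phi_i=\chi_i-\chi_*$. The norms $[e^{2\chi_i}]$ and $[\phi_ie^{2\chi_i}]$ are bounded in terms of $\Lambda$. For small $\varepsilon$, Lemma 4.3 and (4.7) therefore give

$$|L_i-V(\chi_i)|\le a,\qquad\Big|\int\phi_ie^{2\chi_i}(z_i^2-x_0^2)\Big|\le a\qquad(i\le k). \tag{4.14}$$

This is the only use of $\Lambda$. In particular $L_k\ge-1$, and summation of Lemma 4.2 shows

$$\tau\sum_{i\le k}\|r_i\|^2\le c. \tag{4.15}$$

We integrate by parts, using $\phi_i(1)=0$. Convexity of $V$ and (4.14) then give

$$2\langle\phi_i',y-T(x_i)\rangle=2\int\phi_i(x_i^2-\rho)\ge V(\chi_i)-V(\chi_*)-2a .$$

By (4.6), $\phi_{i+1}'-\phi_i'$ has norm at most $2\tau\|r_i\|$ and differs from $-\tau r_i$ by at most $2\tau^2\|r_i\|^2$ in norm. Expanding the square, we find

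$$\|\phi_{i+1}'\|^2+\tau V(\chi_i)\le\|\phi_i'\|^2+c\tau a+4\tau^2\|r_i\|^2+\big(2\tau\delta+4\tau^2\|r_i\|^2\big)\|\phi_i'\| .$$

Let $S=\max_{i\le k+1}\|\phi_i'\|$. We sum the last inequality, using (4.15), $\|\phi_0'\|^2\le c/a$ and $(k+1)\tau\le a^{-2}$. This gives $S^2\le ca^{-1}+ca^{-1/2}S$. Hence $S\le ca^{-1/2}$, and

$$\tau\sum_{i\le k}V(\chi_i)\le c/a .$$

If $k\tau\ge1$, then some $i\le k$ has $V(\chi_i)\le ca$. If $k\tau<1$, this holds for $i=0$, since $a\ge2^{-1/2}$. By Lemma 4.2 and (4.14), $L_k\le L_i+k\tau\delta^2\le ca$. The same argument applies to every index below $k$, and so

$$|L_i|+V(\chi_i)\le c\,\vartheta_i^{-1/2}\qquad(i\le k). \tag{4.16}$$

Now we sum Lemma 4.2 from $\lfloor k/2\rfloor$ to $k-1$ and use that $J_\alpha(x_i)$ is nonincreasing. With (4.16) this gives $k\tau J_\alpha(x_k)\le ca$. Together with $J_\alpha(x_k)\le A^2$, we obtain (4.13), for $k$ and likewise for all smaller indices. Consequently,

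$$\|W_{i+1}\|\le c\tau\sum_{l\le i}\vartheta_l^{-3/4}\le c\,\vartheta_{i+1}^{1/4}\qquad(i\le k).$$

It remains to estimate $\chi_i$. On an interval of length $\vartheta_i^{-1/2}$, its oscillation is at most $\vartheta_i^{-1/4}\|W_i\|\le c$. By (4.16), the integrand of $V(\chi_i)$ has bounded mean on such an interval. Since $\rho\ge N^{-2}$, the interval contains a point where $|\chi_i-\chi^\dagger|\le c$. Thus $\|\chi_i\|_\infty\le c$, and therefore

$$\|\chi_i-\chi^\dagger\|^2\le cV(\chi_i)\le c\,\vartheta_i^{-1/2}\qquad(i\le k).$$

Both bounds extend to $i=k+1$, because $\|\chi_{k+1}-\chi_k\|_\infty\le2\tau\|r_k\|\le c\vartheta_k^{-3/4}$. This proves $P_{k+1}(\Lambda_0)$. □

We can now state the main result.

**Theorem 4.5.** *Assume (4.1) and (4.2). There are $\alpha_0,c>0$, depending only on $N$, $s$, $p$ and the basis, such that for $\alpha\le\alpha_0$ and all $k\ge c\,C\,\eta(\alpha)^{-2/3}$,*

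$$J_\alpha(x_k)\le c\,\eta(\alpha),\qquad\big\||x_k|-|x^\dagger|\big\|\le c\,\eta(\alpha)^{1/6}+c\big(\eta(\alpha)\alpha^{-\kappa}\big)^{\theta}. \tag{4.17}$$

*The error bound is at most a constant times a positive power of $\alpha$. In particular, let $\alpha\to0$ and $\delta^2/\alpha\to0$, and let $\bar x^\delta$ be any accumulation point of the iteration started at $x_0$. Then $|\bar x^\delta|\to|x^\dagger|$ in $L_2$.*

*Proof.* Let $l$ be the last index with $\vartheta_l\le\varepsilon h^{-2}$, where $\varepsilon$ is taken from Lemma 4.4. For small $\alpha$ we have $\vartheta_l\ge\varepsilon h^{-2}/2$, and also $l\le cC\eta(\alpha)^{-2/3}$. By (4.13) and monotonicity,

$$J_\alpha(x_k)\le ch^3\le c\eta(\alpha)\qquad\text{for all }k\ge l .$$

By $P_l(\Lambda)$ and (4.9),

$$\big\||x_l|-|x^\dagger|\big\|\le\|e^{\chi_l}(z_l-x_0)\|+\big\|x_0(e^{\chi_l}-e^{\chi^\dagger})\big\|\le ch^{1/2}.$$

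Corollary 3.4, applied to $x_k$ and $x_l$, now gives (4.17).

It remains to check that $\eta(\alpha)\alpha^{-\kappa}$ decays like a power of $\alpha$. For $s\le1/2$ this follows from $\kappa<1$. For $s>1/2$ we need

$$\frac{3}{3+p(s-1/2)}>\frac2{2+p\mu},\qquad\text{that is,}\qquad3\mu>2s-1 .$$

This is clear if $\mu=s$. If $\mu=2\sigma$, it follows from $2s-1=2\sigma+2/p-2\le2\sigma$. Finally, $\eta(\alpha)\ge\alpha$ for small $\alpha$, so the rule $\delta^2/\alpha\to0$ eventually satisfies the noise condition in (4.1). □

The iterates after step $l$ may change sign, and their accumulation points need not be minimizers. Corollary 3.4 shows that such changes cannot spoil the modulus. For $s<1/2$ and $\alpha=\delta^2$, the error bound in (4.17) is $O(\delta^{\mu/(2\mu+1)})$, the same bound as in Theorem 3.5(c).

### 4.1. A remark on the attained value

For $s\ne1/2$, even exact global minimization cannot improve the first bound in (4.17) uniformly on the class.

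**Proposition 4.6.** *Let $s\ne1/2$. There are $N,c>0$ such that for every small $\alpha$ some $x^\dagger\in\mathcal V_N$ with exact data satisfies $\min J_\alpha\ge c\,\eta(\alpha)$.*

*Proof.* For $s<1/2$ take $x^\dagger\equiv1$. Then either $\|y-T(x)\|\ge\|y\|/2$, or $\Psi(x)^2\ge\|x\|^2\ge\|T(x)\|\ge\|y\|/2$. In both cases $J_\alpha(x)\ge c\alpha$.

Let $s>1/2$, and let $x^\dagger=\sqrt{1+h^{1/2}\sin(t/h)}$ with $h$ as in (4.8). These functions lie in a fixed class $\mathcal V_N$, and

$$\|T(x^\dagger)-T(1)\|\le2h^{3/2},\qquad\Psi(x^\dagger)\le ch^{1/2-s},\qquad\|x^\dagger-1\|_{L_1}\ge ch^{1/2}.$$

If $z\ge1/2$, then $|x^2-z^2|\ge\frac12||x|-z|$. Lemma 3.2 with $q=p$ and Hölder's inequality therefore give

$$\big\||x|-z\big\|_{L_1}^{s+1}\le c\|T(x)-T(z)\|^s\big(\Psi(x)+\Psi(z)\big).$$

Suppose that $J_\alpha(x)\le\varepsilon h^3$ with $\varepsilon\le1$. Then $\Psi(x)\le c\varepsilon^{1/p}h^{1/2-s}$. Taking $z=x^\dagger$ and $z=1$, we obtain

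$$\big\||x|-x^\dagger\big\|_{L_1}^{s+1}\le c\varepsilon^{s/2}h^{(s+1)/2},\qquad\big\||x|-1\big\|_{L_1}^{s+1}\le c\big(\varepsilon^{1/p}+h^{s-1/2}\big)h^{(s+1)/2}.$$

For small $\varepsilon$ and $h$, this contradicts $\|x^\dagger-1\|_{L_1}\ge ch^{1/2}$. □

## 5. An example

The main experiment in [15] uses $s=1$, $p=6/5$ and $\alpha=10\delta$. For these values,

$$\sigma=\tfrac23,\qquad\mu=1,\qquad\kappa=\tfrac58,\qquad\theta=\tfrac49,\qquad\eta(\alpha)=\alpha^{5/6}.$$

By Theorem 3.5, the moduli of the minimizers converge in $L_2$ for all solutions in $B^1_{1.2,1.2}$, as $\alpha\to0$, exactly when $\delta^{16/5}/\alpha\to0$. The choice $\alpha=\delta^2$ gives the optimal worst-case rate $\delta^{1/3}$.

Now take $\alpha=10\delta$, the starting function $x_0\equiv1$, and a fixed $C$ satisfying (4.2). Let $x^\dagger$ be any function of bounded variation whose modulus is bounded away from zero. By Theorem 4.5, all iterates after $O(\delta^{-5/9})$ steps have error $O(\delta^{5/54})$. We do not claim that this last exponent is sharp.

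The solution $x^\dagger(t)=8t^2-8t^3-2t^4+2t^5$ from [15] vanishes at both ends of the interval. Theorem 3.5 applies to it directly, and Theorem 4.5 applies after a shift of the data. Indeed, for any $x^\dagger$ with $[x^\dagger]<\infty$, the function $y^\delta(t)+t$ is data with noise level $\delta$ for

$$\tilde x=\sqrt{1+(x^\dagger)^2},$$

which lies in some $\mathcal V_N$. If $x_k$ are the iterates for the shifted data, then

$$\Big\|\sqrt{(x_k^2-1)_+}-|x^\dagger|\Big\|^2\le\|x_k^2-\tilde x^2\|_{L_1}\le\big\||x_k|-\tilde x\big\|\big(\|x_k\|+\|\tilde x\|\big).$$

The iteration thus gives a convergent method for the modulus of every solution of bounded variation. Whether the shift can be omitted for solutions with zeros remains open.
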